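# The Price of Greed: the Exact Complexity of Orthogonal Matching Pursuit for Sparse Zeros of Hilbert Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Matching Pursuit (OMP) finds an $s$-sparse zero of the gradient of a well-conditioned convex function in $O(s)$ steps. We determine what happens when the operator is not a gradient. If it deviates from the identity on sparse vectors by at most $\alpha\in(0,1)$ in the Euclidean norm, the worst-case number of steps is of order exactly $s^{\pi/(2\arccos\alpha)}$. For $\mu$-strongly monotone and $L$-Lipschitz operators the exact exponent is $\pi/(2\arcsin(\mu/L))$. The upper bound covers non-linear operators and depends neither on the dimension nor on the magnitudes of the coefficients. The lower bound is attained by linear systems. We also obtain the sharp amplification of noise, and a necessary and sufficient condition for the convergence of the weak algorithm. Finally we show that selecting indices in bulk brings the support size back to $O(s)$.

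## 1. Introduction

Greedy pursuits build a sparse solution one coordinate at a time (Mallat & Zhang, 1993; Tropp, 2004). Dupé (2015) observed that OMP needs no objective function. Given an operator $\mathbf T$ on a Hilbert space, one selects the largest coordinate of $\mathbf T(x)$ and then solves $\mathbf T(x)=0$ on the selected coordinates. He introduced the *restricted diagonal deviation property* (RDDP), in the sup-norm, and proved that a constant below $1/2$ prevents every wrong selection.

Preventing every wrong selection is demanding. In the linear setting, a guarantee through the restricted isometry property (RIP) requires a constant below $1/\sqrt{s+1}$ (Mo, 2015). Zhang (2011) showed that mistakes can be tolerated: for a convex function with a bounded restricted condition number, $O(s)$ steps suffice. This was refined and extended by Foucart (2013), Livshitz & Temlyakov (2014), Wang & Shim (2016) and Cohen et al. (2017). For the weak algorithm with parameters $\beta_k$, Temlyakov (2000) identified $\sum_k\beta_k^2=\infty$ as the condition for convergence.

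All these proofs follow the decrease of an energy. Non-symmetric linear systems, saddle point equations and general estimating equations have none. We show that the results themselves change for such operators, and we find their exact form.

**Main results** Let $\alpha\in(0,1)$ be the deviation constant in the Euclidean norm, which is the RIP constant for least squares, and put
$$q=\frac{\pi}{\arccos\alpha}>2 .$$
The following statements hold in the worst case, with constants that depend only on $\alpha$.

1. OMP needs $\Theta(s^{q/2})$ steps to find an $s$-sparse zero (Theorem 5).
2. A perturbation of size $\rho$ in the sup-norm causes an error $\Theta(s^{q/4}\rho)$, and extra steps do not help (Theorem 7).
3. The weak algorithm succeeds if $\|\beta\|_q\ge C\sqrt s$ and can miss the whole support if $\|\beta\|_q\le c\sqrt s$. In infinite dimension it always converges if and only if $\sum_k\beta_k^q=\infty$ (Theorem 8 and Corollary 10).

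For gradients the corresponding exponent is $q=2$, whatever the conditioning. For example, at $L/\mu=2$ a gradient costs $O(s)$ steps, whereas a non-symmetric linear system can cost $\Theta(s^3)$.

**Motivations** The operator formulation is meant to carry greedy selection beyond minimization. Our results show that OMP keeps working up to $\alpha=1$, where uniqueness of the zero is lost, and that its cost is superlinear for every fixed $\alpha>0$. They also locate the cause in the selection of one index at a time (Theorem 12).

**Outline of the paper** Section 2 recalls the algorithm. Section 3 proves a variation inequality for its iterates and settles the non-noisy and noisy cases. Section 4 treats weak and inexact steps. Section 5 discusses the hypothesis, the bulk selection rule and earlier work.

**Notations** $\mathcal H$ is a real separable Hilbert space with an orthonormal basis $\{\varphi_i\}_{i\in\mathcal I}$, and $x_i=\langle x,\varphi_i\rangle$. The restriction of $x$ to $\mathcal S\subseteq\mathcal I$ is $x_{|\mathcal S}$, and $1_{\mathcal S}=\sum_{i\in\mathcal S}\varphi_i$. A vector is $s$-sparse if it has at most $s$ non-zero coordinates. Throughout,
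$$\alpha=\sin\theta,\quad 0<\theta<\frac\pi2,\qquad \kappa=\frac1{\cos\theta},\quad \gamma=\frac\theta\pi,\quad \nu=1-2\gamma=\frac2q,\quad b=\frac{\sin\theta}\pi .$$
The letters $c,C,C_0,C_1,C_2$ denote positive constants depending only on $\alpha$.

## 2. Non-linear orthogonal matching pursuit

For $\mathbf T:\mathcal H\to\mathcal H$, the problem of Dupé (2015) is
$$\min_{x\in\mathcal H}\|x\|_0\quad\text{s.t.}\quad\mathbf T(x)=0. \tag{P}$$
We state his algorithm with weakness parameters $\beta_k\in(0,1]$. The name OMP refers to the case $\beta_k=1$.

> **Algorithm 1** Weak non-linear OMP
>
> Start from $x^0=0$ and $\mathcal S^0=\emptyset$. For $k=0,\dots,n-1$:
>
> 1. If $\mathbf T(x^k)=0$, stop, and set $x^n=x^k$, $\mathcal S^n=\mathcal S^k$.
> 2. Choose $i\notin\mathcal S^k$ with $|\mathbf T(x^k)_i|\ge\beta_{k+1}\max_{l\notin\mathcal S^k}|\mathbf T(x^k)_l|$, and set $\mathcal S^{k+1}=\mathcal S^k\cup\{i\}$.
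> 3. Find $x^{k+1}$ supported in $\mathcal S^{k+1}$ with $\mathbf T(x^{k+1})_{|\mathcal S^{k+1}}=0$.

We call the vector found in line 3 the *zero of $\mathbf T$ on $\mathcal S^{k+1}$*. In the noisy case the algorithm is run on $\mathbf U(x)=\mathbf T(x)+e(x)$, where $\|e(x)\|_\infty\le\rho$.

## 3. Complexity results

### 3.1. Euclidean restricted diagonal deviation property

**Definition 1.** *An operator $\mathbf T$ has the* Euclidean RDDP *of order $K$ with constant $\alpha$ if, for every $\mathcal R\subseteq\mathcal I$ with $|\mathcal R|\le K$ and all $x,y$ supported in $\mathcal R$,*
$$\big\|(\mathbf T(x)-\mathbf T(y))_{|\mathcal R}-(x-y)\big\|\le\alpha\|x-y\|. \tag{1}$$
*The property is* global *if (1) holds for $\mathcal R=\mathcal I$.*

From now on, RDDP means this property with the constant $\alpha$. For $\mathbf T(x)=\Phi^t(\Phi x-y)$ it is exactly the RIP bound $\delta_K\le\alpha$.

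The definition also covers monotone operators. Suppose that, on the same supports and with $0<\mu<L$,
$$\langle\mathbf T(x)-\mathbf T(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\|(\mathbf T(x)-\mathbf T(y))_{|\mathcal R}\|\le L\|x-y\|.$$
Expanding the square shows that $(\mu/L^2)\mathbf T$ has the RDDP with $\cos\theta=\mu/L$. Rescaling $\mathbf T$ does not change Algorithm 1, so our upper bounds apply with $q=\pi/\arcsin(\mu/L)$.

We will use the following consequences of $\|g-h\|\le\alpha\|h\|$:
$$(1-\alpha)\|h\|\le\|g\|\le2\|h\|,\qquad 2\langle g,h\rangle\ge\|g\|^2+\cos^2\theta\,\|h\|^2\ge2\cos\theta\,\|g\|\|h\|. \tag{2}$$

The algorithm is well defined by a contraction argument, as in Dupé (2015).

**Proposition 2.** *If $\mathbf T$ has the RDDP of order $K$ and $|\mathcal S|\le K$, then $\mathbf T$ has a unique zero $x$ on $\mathcal S$. Every $y$ supported in $\mathcal S$ satisfies $\|y-x\|\le\|\mathbf T(y)_{|\mathcal S}\|/(1-\alpha)$.*

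*Proof.* The map $y\mapsto y-\mathbf T(y)_{|\mathcal S}$ is a contraction on the vectors supported in $\mathcal S$. The estimate follows from (2). □

The next lemma replaces the decrease of the energy. It is the source of the exponent $q$.

**Lemma 3.** *Let $\mathbf T$ have the RDDP of order $K$. Let $x^0,\dots,x^N$ be its zeros on nested supports $\mathcal S^0\subseteq\dots\subseteq\mathcal S^N$ of size at most $K$. Then*
$$\Big(\sum_{j=1}^N\|x^j-x^{j-1}\|^q\Big)^{1/q}\le C_0E,\qquad\text{where } E=\max_{i,j}\|x^j-x^i\|.$$

*Proof.* We regard the iterates and the values of $\mathbf T$ as step functions of a time variable. The hypotheses force the second function to be close to a combination of the first and its Hilbert transform. That transform has a logarithmic singularity at each jump, which limits the jumps.

**Step 1: choice of the time.** The hypotheses pass to subsequences. Replace the sequence by a subsequence that maximizes the sum of the $q$-th powers of the increments, and delete repetitions. Put
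$$\ell_j=\|x^j-x^{j-1}\|^q,\qquad V=\sum_{j=1}^N\ell_j .$$
We may assume $V>0$, and it suffices to prove $V\le(C_0E)^q$. By maximality,
$$\|x^j-x^i\|^q\le\ell_{i+1}+\dots+\ell_j\qquad(i<j). \tag{3}$$

Put $u_j=x^j-x^0$ and $v_j=\kappa\,\mathbf T(x^j)_{|\mathcal S^N}$, so that $u_0=v_N=0$. The nested supports and (2) give, for $i\le j$,
$$\langle u_i,v_j\rangle=0,\qquad\|u_j-u_i\|^2+\|v_j-v_i\|^2\le2\kappa\langle u_j-u_i,v_j-v_i\rangle. \tag{4}$$
Moreover $\|u_j\|\le E$ and $\|v_j\|\le2\kappa E$.

Let $t_0=0$, $t_{N+1}=2V$, and $t_j=\ell_1+\dots+\ell_{j-1}+\ell_j/2$ for $1\le j\le N$. Define $u(t)=u_j$ and $v(t)=v_j$ on $[t_j,t_{j+1})$, and $u=v=0$ outside $[0,2V)$.

**Step 2: an upper bound.** Consider the bilinear form
$$\mathcal E(f,g)=\iint_{t<t'}\frac{\langle f(t')-f(t),g(t')-g(t)\rangle}{(t'-t)^{1+\nu}}\,dt\,dt'=c\int_{\mathbb R}|\xi|^\nu\langle\hat f(\xi),\hat g(\xi)\rangle\,d\xi .$$
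The equality is Plancherel's theorem. We have
$$\mathcal E(u,u)+\mathcal E(v,v)-2\kappa\,\mathcal E(u,v)\le CE^2V^{1-\nu}. \tag{5}$$
Indeed, the integrand of the left side is non-positive by (4) when both times are in $[0,2V)$, and it vanishes when neither is. On the remaining pairs its numerator is at most $CE^2$, and the kernel has mass $2(2V)^{1-\nu}/(\nu(1-\nu))$.

The first relation in (4) gives $\langle u(t)-u(t-h),v(t)\rangle=0$ for all $t$ and all $h>0$. Integrate this against $h^{-1-\nu}\,dh\,dt$, and use Plancherel's theorem together with
$$\int_0^\infty\frac{1-e^{-ih\xi}}{h^{1+\nu}}\,dh=\frac{\Gamma(1-\nu)}\nu(i\xi)^\nu=\frac{\Gamma(1-\nu)}\nu|\xi|^\nu(\sin\theta+i\cos\theta\operatorname{sgn}\xi).$$
The last equality holds because $\pi\nu/2=\pi/2-\theta$. Fubini's theorem applies since $\hat u$ and $\hat v$ are $O(1/(1+|\xi|))$ and $\nu<1$. If $\mathsf H$ denotes the Hilbert transform, with multiplier $-i\operatorname{sgn}\xi$, we obtain
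$$\sin\theta\;\mathcal E(u,v)=\cos\theta\;\mathcal E(\mathsf Hu,v).$$

Put $w=\cos\theta\,u+\sin\theta\,\mathsf Hu$. This identity gives $\mathcal E(w,v)=\kappa\,\mathcal E(u,v)$. The multiplier that sends $u$ to $w$ has modulus one, so $\mathcal E(w,w)=\mathcal E(u,u)$. With $F=w-v$, inequality (5) therefore reads
$$\mathcal E(F,F)\le CE^2V^{1-\nu}. \tag{6}$$

**Step 3: a lower bound.** Let $d_m$ be the jump of $u$ at $t_m$, for $1\le m\le N+1$. Then
$$\pi\,\mathsf Hu(t)=\sum_md_m\log|t-t_m| .$$
Fix $1\le j\le N$ and $t\in I_j=(t_j,t_j+\ell_j/32)$. Differentiation gives
$$\pi(\mathsf Hu)'(t)=\frac{d_j}{t-t_j}+\int_{-\infty}^{t_{j-1}}\frac{u_{j-1}-u(t')}{(t-t')^2}\,dt'-\int_{t_{j+1}}^\infty\frac{u(t')-u_j}{(t-t')^2}\,dt' .$$
In both integrals $|t-t'|\ge\ell_j/4$. By (3) and the choice of the $t_m$, both numerators have norm at most $(2|t-t'|)^{1/q}$. For $t'\ge2V$ this follows from $\|u_j\|^q\le V\le t'-t$. Since $q>2$, the two integrals have total norm at most
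$$2\int_{\ell_j/4}^\infty(2h)^{1/q}h^{-2}\,dh\le16\,\ell_j^{1/q-1}.$$

The first term has the fixed direction $d_j$ and norm at least $32\,\ell_j^{1/q-1}$. The functions $u$ and $v$ are constant on $I_j$. Hence, for $t,t'\in I_j$,
$$\|F(t')-F(t)\|\ge16\,b\,\ell_j^{1/q-1}|t'-t| .$$
The square $I_j\times I_j$ thus contributes at least $c\,\ell_j^{2/q-2}\ell_j^{3-\nu}=c\,\ell_j$ to $\mathcal E(F,F)$. These squares are disjoint, so $\mathcal E(F,F)\ge cV$. With (6) we get $V^\nu\le CE^2$, which is the claim. □

All our upper bounds for Algorithm 1 come from the following proposition. Step 2 of its proof adapts the dyadic argument of Zhang (2011).

**Proposition 4.** *There is $C_2\ge1$ with the following property. If $\mathbf T$ has the RDDP of order $n+s$ and $\sum_{k=1}^n\beta_k^q\ge C_2s^{q/2}$, then every run of Algorithm 1 satisfies, for every $s$-sparse $\bar x$,*
$$\|x^n-\bar x\|\le\frac{6\kappa^2}{1-\alpha}\big\|\mathbf T(\bar x)_{|\mathcal S^n\cup\operatorname{supp}\bar x}\big\| .$$

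*Proof.* Put $\mathcal O=\operatorname{supp}\bar x$ and $\mathcal R=\mathcal S^n\cup\mathcal O$. Let $\hat x$ be the zero of $\mathbf T$ on $\mathcal R$. By Proposition 2,
$$\delta:=\|\hat x-\bar x\|\le\|\mathbf T(\bar x)_{|\mathcal R}\|/(1-\alpha).$$
Define
$$h^k=\hat x-x^k,\qquad r^k=-\mathbf T(x^k)_{|\mathcal R},\qquad\sigma_k=\|\hat x_{|\mathcal O\setminus\mathcal S^k}\|.$$
The sequence $\sigma_k$ is non-increasing, and $\|r^k-h^k\|\le\alpha\|h^k\|$. As $r^k$ vanishes on $\mathcal S^k$, we have $\|h^k_{|\mathcal S^k}\|\le\alpha\|h^k\|$. Therefore
$$\sigma_k\le\|h^k\|\le\kappa\|\hat x_{|\mathcal R\setminus\mathcal S^k}\|\le\kappa(\sigma_k+\delta). \tag{7}$$
So it suffices to prove $\sigma_n\le4\kappa\delta$. Assume the contrary. Then the algorithm does not stop early, and $\|h^k\|\le2\kappa\sigma_k$ for all $k\le n$.

**Step 1: one window.** Let $a<a'\le n$, and let $\mathcal J\subseteq\mathcal O$ have at most $j$ elements, where $j\ge1$. Let $\tau\ge\|\hat x_{|\mathcal O\setminus(\mathcal S^a\cup\mathcal J)}\|$. We claim that
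$$\sigma_{a'}\le\max\Big\{4\kappa\tau,\ C_1\sqrt j\,\Big(\sum_{k=a+1}^{a'}\beta_k^q\Big)^{-1/q}\sigma_a\Big\}. \tag{8}$$
Suppose $\sigma_{a'}>4\kappa\tau$, and let $a\le k<a'$. By (2),
$$\cos\theta\,\|r^k\|\|h^k\|\le\langle r^k,h^k\rangle=\langle r^k,\hat x_{|\mathcal R\setminus\mathcal S^k}\rangle\le\|r^k_{|\mathcal J}\|\sigma_k+\|r^k\|(\tau+\delta).$$
Since $\tau+\delta\le\sigma_k/(2\kappa)$ and $\sigma_k\le\|h^k\|$, this gives
$$\|r^k_{|\mathcal J}\|\ge\frac{\|r^k\|}{2\kappa},\qquad\text{and hence}\qquad\|r^k\|_\infty\ge\frac{(1-\alpha)\sigma_{a'}}{2\kappa\sqrt j}. \tag{9}$$
The vector $r^{k+1}$ vanishes at the newly selected index, so
$$\beta_{k+1}\|r^k\|_\infty\le\|r^k-r^{k+1}\|\le2\|x^{k+1}-x^k\|. \tag{10}$$
The points $x^a,\dots,x^{a'}$ have diameter at most $4\kappa\sigma_a$. Lemma 3, (9) and (10) now give (8), with $C_1=16\kappa^2C_0/(1-\alpha)$.

**Step 2: one phase.** Call $\beta_k^q$ the cost of step $k$, and put $M=8\kappa$. Start at a time $a$, and let $m=|\mathcal O\setminus\mathcal S^a|$. We have $m\ge1$ because $\sigma_a>0$.

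Put $\tau_{-1}=\sigma_a$. For $i\ge0$, let $\tau_i$ be the norm of $\hat x_{|\mathcal O\setminus\mathcal S^a}$ after its $2^i$ largest entries in magnitude are removed. Let $p$ be the first $i\ge0$ with $\tau_i<\tau_{i-1}/M$. Such an index exists because $\tau_i$ is eventually zero. As $\tau_{p-1}>0$, we have $2^{p-1}<m$.

Set $a_{-1}=a$. For $0\le i\le p$, let $a_i$ be the first time at which the cost accumulated since $a_{i-1}$ reaches $(MC_1)^q2^{iq/2}$. Each step costs at most one, so these windows cost in total at most
$$\sum_{i=0}^p\big((MC_1)^q+1\big)2^{iq/2}\le C_2\,(2^{p-1})^{q/2},\qquad C_2:=2^{1+q/2}\big((MC_1)^q+1\big).$$
They therefore end by time $n$ if the steps after $a$ cost at least $C_2m^{q/2}$. In that case (8) gives
$$\sigma_{a_i}\le\max\{4\kappa\tau_i,\ \sigma_{a_{i-1}}/M\}. \tag{11}$$
By induction and the choice of $p$, we have $\sigma_{a_i}\le4\kappa\tau_i$ for $i<p$. Consequently
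$$\sigma_{a_p}\le4\kappa\tau_{p-1}/M<\tau_{p-1}.$$
So the number $d$ of indices of $\mathcal O$ selected during the phase exceeds $2^{p-1}$, and the phase costs at most $C_2d^{q/2}$.

**Step 3: iteration.** After the phase, $m-d$ indices of $\mathcal O$ remain. The remaining steps cost at least
$$C_2(m^{q/2}-d^{q/2})\ge C_2(m-d)^{q/2}.$$
Starting at $a=0$, we can therefore repeat Step 2 until $\mathcal O$ is exhausted. This contradicts $\sigma_n>0$. □

### 3.2. Non-noisy case

**Theorem 5.** *Let $0<\alpha<1$ and $s\ge1$.*

*(C1) Put $n=\lceil C_2s^{q/2}\rceil$. If $\mathbf T$ has the RDDP of order $n+s$ and an $s$-sparse zero $\hat x$, then $\hat x$ is the unique solution of (P), and OMP finds it in at most $n$ steps.*

*(C2) There is an affine operator in finite dimension, with the global RDDP and an $s$-sparse zero $\hat x\neq0$, for which the first $\lfloor cs^{q/2}\rfloor$ indices selected by OMP all lie outside $\operatorname{supp}\hat x$. This operator is $\mu$-strongly monotone and $L$-Lipschitz with $\mu/L=\cos\theta$.*

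The lower bound uses a Cauchy matrix, the classical Toeplitz matrix whose symbol is a pure jump (see Böttcher & Silbermann, 2006). We include a perturbation in the construction for later use.

**Lemma 6.** *Let $s,n,N$ be positive integers with $N\ge n$ and*
$$(\kappa\nu^{-1/2}+1)\,n^{1/q}<\tfrac b2\sqrt s. \tag{12}$$
*Let $\rho=0$ or $\rho=\frac b2n^{-\gamma}$. On $\mathbb R^{N+s}$ there exist*

- *a matrix $\mathbf A$ with $\|\mathbf A\|\le1$ and $\langle\mathbf Ax,x\rangle\ge\cos\theta\,\|x\|^2$,*
- *an $s$-sparse vector $\hat x$ with $\|\hat x\|\ge n^{1/q}$,*
- *a vector $e$ with $\|e\|_\infty=\rho$,*

*such that OMP on $\mathbf U(x)=\mathbf A(x-\hat x)+e$ avoids $\operatorname{supp}\hat x$ for $n$ steps if $\rho=0$, and for $N$ steps otherwise.*

*Proof.* On $\ell_2(\mathbb Z)$, with basis $(\delta_i)$, let $\mathbf C_{il}=b/(\gamma+l-i)$. This is the convolution by the Fourier coefficients of $e^{i\gamma(t-\pi)}$, $0<t<2\pi$. That function has modulus one and real part at least $\cos\theta$. Hence $\|\mathbf C\|=1$ and $\langle\mathbf Cx,x\rangle\ge\cos\theta\,\|x\|^2$.

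Put $w=\sum_{l=1}^nl^{-\gamma}\delta_{-l}$, so that $n^\nu\le\|w\|^2\le n^\nu/\nu$. Index $\mathbb R^{N+s}$ by $\{0,\dots,N-1\}$ and a disjoint set $\mathcal O$ of size $s$. Embed the span of $\delta_0,\dots,\delta_{N-1},w$ isometrically by
$$\delta_i\mapsto\varphi_i,\qquad w/\|w\|\mapsto s^{-1/2}1_{\mathcal O}.$$
Let $\mathbf A$ be the compression of $\mathbf C$ to this span, extended by the identity on its orthogonal complement. It inherits both bounds from $\mathbf C$. Take $\hat x=w$ and $e=\rho\,1_{\{0,\dots,N-1\}}$.

Let $x^k$ be the zero of $\mathbf U$ on $\{0,\dots,k-1\}$, where $k<n$ if $\rho=0$, and $k<N$ otherwise. It suffices to show that OMP selects $k$ next.

**Coordinates outside $\mathcal O$.** For $x$ supported in $\{0,\dots,k-1\}$ and $0\le i<N$, the number $\mathbf U(x)_i$ is the value at $z=i$ of
$$\rho+b\sum_{l=1}^n\frac{l^{-\gamma}}{z+l-\gamma}-b\sum_{m=0}^{k-1}\frac{x_m}{z-m-\gamma}. \tag{13}$$
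Define
$$P_k(z)=\prod_{m=0}^{k-1}\frac{z-m}{z-m-\gamma},\qquad Q_k(z)=P_k(z)\Big(\rho+b\sum_{l=1}^n\frac{l^{-\gamma}}{P_k(\gamma-l)\,(z+l-\gamma)}\Big).$$
The function $Q_k$ tends to $\rho$ at infinity and has residue $b\,l^{-\gamma}$ at $\gamma-l$. Its other poles are simple and lie at the points $m+\gamma$. So it has the form (13). It vanishes at $0,\dots,k-1$, and therefore $\mathbf U(x^k)_i=Q_k(i)$.

We have $0<P_k(\gamma-l)\le1$, so $Q_k$ is positive and strictly decreasing on $[k,\infty)$. Also
$$P_k(k)=\prod_{m=1}^k\frac m{m-\gamma}\ge\prod_{m=1}^k\Big(1+\frac1m\Big)^\gamma=(k+1)^\gamma .$$
If $k<n$, the terms with $l\le k+1$ give $Q_k(k)\ge b/2$. If $k\ge n$, the term $\rho$ gives the same bound.

**Coordinates in $\mathcal O$.** Each of them equals $s^{-1/2}\langle\mathbf C(x^k-w),w/\|w\|\rangle$. Write $x^k=x'+x''$, where both vectors are supported in $\{0,\dots,k-1\}$ and satisfy $\mathbf C(x'-w)=0$ and $\mathbf Cx''=-\rho$ on that set. Then
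$$\cos\theta\,\|x'-w\|^2\le\langle\mathbf C(x'-w),x'-w\rangle=-\langle\mathbf C(x'-w),w\rangle\le\|x'-w\|\|w\|,$$
so $\|\mathbf C(x'-w)\|\le\kappa\|w\|$.

The partial fraction argument above gives $(\mathbf Cx'')_i=\rho(P_k(i)-1)$ for every integer $i$. For $i<0$ we have $0<P_k(i)\le1$, so $|(\mathbf Cx'')_i|\le\rho$. The coordinates in $\mathcal O$ thus have magnitude at most
$$s^{-1/2}\big(\kappa\|w\|+\rho\sqrt n\big)\le s^{-1/2}(\kappa\nu^{-1/2}+1)\,n^{1/q}<b/2 .$$
Hence $k$ is the unique largest coordinate in magnitude. □

*Proof of Theorem 5.* For (C1), apply Proposition 4 with $\bar x=\hat x$. Since $n+s\ge2s$, Proposition 2 excludes a second $s$-sparse zero.

For (C2), choose $c$ so small that $n=\lfloor cs^{q/2}\rfloor$ satisfies (12) for every $s$. If $n=0$, take $\mathbf T(x)=\cos\theta\,(x-\hat x)$. Otherwise apply Lemma 6 with $\rho=0$, and take $\mathbf T=\cos\theta\,\mathbf U$. This operator has the global RDDP by the remark after Definition 1. □

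### 3.3. Noisy case

As in Dupé (2015, Theorem 6), we assume that the perturbed operator has the RDDP.

**Theorem 7.** *Let $0<\alpha<1$ and $\rho>0$.*

*(C1) Let $\hat x$ be an $s$-sparse zero of $\mathbf T$, and put $n=\lceil C_2s^{q/2}\rceil$. Assume that $\mathbf U=\mathbf T+e$ has the RDDP of order $n+s$ and that $\|e(\hat x)\|_\infty\le\rho$. Then OMP on $\mathbf U$ satisfies $\|x^n-\hat x\|\le Cs^{q/4}\rho$.*

*(C2) Let $s$ be large enough in terms of $\alpha$, and let $N$ be arbitrary. There exist an affine $\mathbf T$ with the global RDDP, an $s$-sparse zero $\hat x$, and a constant perturbation with $\|e\|_\infty\le\rho$, such that OMP on $\mathbf U$ satisfies*
$$\mathcal S^k\cap\operatorname{supp}\hat x=\emptyset\quad\text{and}\quad\|x^k-\hat x\|\ge cs^{q/4}\rho\qquad\text{for all }k\le N.$$

*Proof.* For (C1), apply Proposition 4 to $\mathbf U$. Any restriction of $\mathbf U(\hat x)$ to $n+s$ coordinates has norm at most $\sqrt{n+s}\,\rho$.

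For (C2), use the second case of Lemma 6 with $n=\lfloor cs^{q/2}\rfloor$, enlarging $N$ if necessary. Since $1/q+\gamma=1/2$,
$$\|x^k-\hat x\|\ge\|\hat x\|\ge\sqrt n\,\|e\|_\infty .$$
Multiply the operator by $\cos\theta$, and then scale $\hat x$ and $e$ together so that $\|e\|_\infty=\rho$. □

In (C2) all non-zero coefficients of $\hat x$ are equal. They exceed the noise level by a factor $cs^{(q-2)/4}$, which tends to infinity, and still none is selected.

## 4. Extensions

### 4.1. Weak non-linear OMP

The norm $\|\beta\|_q=(\sum_k\beta_k^q)^{1/q}$ is the right quantity for every sequence of weakness parameters, however irregular.

**Theorem 8.** *Let $\beta=(\beta_k)_{k\le n}$ take values in $(0,1]$.*

*(C1) Suppose that $n$ is finite and $\|\beta\|_q\ge C_2^{1/q}\sqrt s$. If $\mathbf T$ has the RDDP of order $n+s$ and an $s$-sparse zero, then every run of Algorithm 1 returns that zero.*

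*(C2) Suppose that $n$ is finite or infinite and $\|\beta\|_q\le\frac\gamma2\sqrt s$. There exist an affine $\mathbf T$ with the global RDDP, an $s$-sparse zero $\hat x\ne0$, and a run of $n$ steps that never selects an index of $\operatorname{supp}\hat x$.*

The construction uses fractional powers. For an operator $G$ in finite dimension with positive eigenvalues, they satisfy
$$G^\gamma=b\int_0^\infty\lambda^{\gamma-1}G(\lambda+G)^{-1}\,d\lambda,\qquad G^{-\gamma}=b\int_0^\infty\lambda^{-\gamma}(\lambda+G)^{-1}\,d\lambda. \tag{14}$$
The next lemma is due to Kato (1961). We recall its short proof.

**Lemma 9.** *Let $G$ act on a Euclidean space, have positive eigenvalues, and satisfy $\langle Gf,f\rangle\ge0$ for all $f$. Then $\mathbf A=\cos\theta\;G^\gamma(G^*)^{-\gamma}$ satisfies $\|\mathbf A-\mathbf I\|\le\alpha$.*

*Proof.* Complexify the space. The formulas (14) hold for any exponent in $(0,1)$, with the corresponding positive constant. They show that $\operatorname{Re}\langle G^\sigma f,f\rangle\ge0$ for $-1<\sigma<1$. So, for $|\operatorname{Re}z|<1/2$,
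$$\operatorname{Re}\langle G^zf,(G^*)^zf\rangle=\operatorname{Re}\langle G^{2\operatorname{Re}z}f,f\rangle\ge0 .$$
It follows that $G^z+(G^*)^z$ is invertible, and that $(G^z-(G^*)^z)(G^z+(G^*)^z)^{-1}$ is a holomorphic family of contractions. This family vanishes at $z=0$.

The map $z\mapsto\tan(\pi z/2)$ sends the strip conformally onto the unit disc. For $g=G^\gamma f$ and $h=(G^*)^\gamma f$, the Schwarz lemma therefore gives $\|g-h\|\le\tan(\theta/2)\|g+h\|$. For real $f$ this is equivalent to $\cos\theta\,(\|g\|^2+\|h\|^2)\le2\langle g,h\rangle$, and hence to $\|\cos\theta\,g-h\|\le\sin\theta\,\|h\|$. □

*Proof of Theorem 8.* Claim (C1) follows from Proposition 4. We prove (C2), first for finite $n$.

**The operator.** Put $\ell_{n+1}=\Lambda=s^{q/2}$. The weights $\ell_1,\dots,\ell_n>0$ will be chosen below. Give $\mathbb R^{n+1}$ the scalar product $\sum_k\ell_kf_kg_k$. The vectors $\varepsilon_k=\delta_k/\sqrt{\ell_k}$ form an orthonormal basis. With the convention $f_0=f_{n+2}=0$, the operators
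$$(Gf)_k=\frac{f_k-f_{k-1}}{\ell_k},\qquad(G^*f)_k=\frac{f_k-f_{k+1}}{\ell_k}$$
are adjoint to each other. The operator $G$ is lower triangular with positive diagonal, and $\langle Gf,f\rangle=\sum_k(f_k-f_{k-1})f_k\ge0$. Let $\mathbf A$ be given by Lemma 9.

Write $\Pi_{m,i}(\lambda)=\prod_{l=m}^i(1+\lambda\ell_l)^{-1}$, and let $\chi_m$ be the indicator of $\{m,\dots,n+1\}$. Forward substitution gives $(G(\lambda+G)^{-1}\chi_m)_i=\Pi_{m,i}(\lambda)$ for $i\ge m$. By (14),
$$0\le(G^\gamma\chi_m)_i\le\ell_i^{-\gamma}\quad(i\ge m),\qquad\text{with equality on the right for }i=m. \tag{15}$$

Let $f=\Lambda^{-\gamma}(G^*)^{-\gamma}\delta_{n+1}$. Backward substitution and (14) give
$$f_k=b\,\Lambda^{1-\gamma}\int_0^\infty\lambda^{-\gamma}\,\Pi_{k,n+1}(\lambda)\,d\lambda .$$
Thus $0<f_1\le\dots\le f_{n+1}=1$, and $f_k$ depends only on $\ell_k,\dots,\ell_{n+1}$, continuously. If $\ell_k+\dots+\ell_n\le\Lambda$, then $\Pi_{k,n+1}(\lambda)\ge e^{-2\lambda\Lambda}$, and so
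$$f_k\ge\frac{2^{\gamma-1}}{\Gamma(\gamma)}\ge\frac\gamma2 .$$

By hypothesis, $\sum_k(2\beta_k/\gamma)^q\le\Lambda$. For $k=n,\dots,1$ in turn, the intermediate value theorem therefore provides $\ell_k\in(0,(2\beta_k/\gamma)^q]$ with
$$\ell_k^{1/q}f_k=\beta_k. \tag{16}$$

**The run.** Let $f_{\le k}$ and $f_{>k}$ be the two parts of $f$ cut after index $k$. Put
$$\hat x=\kappa(G^*)^\gamma f=\kappa\sqrt s\,\varepsilon_{n+1},\qquad x^k=\kappa(G^*)^\gamma f_{\le k}.$$
By triangularity, $x^k$ is supported in $\{1,\dots,k\}$, and the residual $\mathbf A(\hat x-x^k)=G^\gamma f_{>k}$ vanishes there. Moreover,
$$f_{>k}=f_{k+1}\chi_{k+1}+\sum_{m>k+1}(f_m-f_{m-1})\chi_m$$
has non-negative coefficients. By (15), the coordinate of the residual on $\varepsilon_i$ lies in $[0,\ell_i^{1/q}f_i]$, and it equals the upper end for $i=k+1$. By (16), this upper end is $\beta_i$ for $i\le n$. It is $\sqrt s$ for $i=n+1$.

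Take a set $\mathcal O$ of $s$ further indices. Identify $\varepsilon_i$ with $\varphi_i$ for $i\le n$, and $\varepsilon_{n+1}$ with $s^{-1/2}1_{\mathcal O}$. Extend $\mathbf A$ by the identity, and let $\mathbf T(x)=\mathbf A(x-\hat x)$. Then $\hat x=\kappa1_{\mathcal O}$ and, for all $k<n$,
$$|\mathbf T(x^k)_{k+1}|=\beta_{k+1},\qquad\|\mathbf T(x^k)\|_\infty\le1. \tag{17}$$
So $1,2,\dots,n$ is an admissible sequence of selections.

**Infinite sequences.** Apply the construction to each finite initial segment, on $\ell_2(\mathcal O\cup\mathbb N)$. The vector $\hat x$ is always the same. A subsequence of the operators converges entrywise to some $\mathbf A$ with $\|\mathbf A-\mathbf I\|\le\alpha$. For fixed $k$, the vector $x^k$ solves a $k\times k$ system whose limit is invertible. Hence $x^k$ and each coordinate of $\mathbf T(x^k)$ converge, and (17) holds in the limit. □

This settles the convergence question, including for zeros of infinite support.

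**Corollary 10.** *Let $\mathcal H$ be infinite-dimensional. Every run of Algorithm 1 converges to the zero of $\mathbf T$, for every $\mathbf T$ with the global RDDP, if and only if $\sum_k\beta_k^q=\infty$. Moreover, if $\hat x$ is that zero and $\sum_{k\le n}\beta_k^q\ge C_2s^{q/2}$, then*
$$\|x^n-\hat x\|\le C\min_{\|\bar x\|_0\le s}\|\hat x-\bar x\| .$$

*Proof.* The zero exists and is unique because $\mathbf I-\mathbf T$ is a contraction. The estimate follows from Proposition 4 and $\|\mathbf T(\bar x)\|\le2\|\bar x-\hat x\|$. It implies convergence when the series diverges. When the series converges, apply Theorem 8 (C2) with $s$ large enough. □

### 4.2. Inexact solution of the sub-problem

Suppose that line 3 only returns a vector $\tilde x^k$ supported in $\mathcal S^k$ with $\|\mathbf T(\tilde x^k)_{|\mathcal S^k}\|\le\eta$, and that the selection uses $\mathbf T(\tilde x^k)$.

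**Theorem 11.** *Assume that this algorithm makes $n\ge C_2(2/\beta)^qs^{q/2}$ steps with a constant weakness $\beta$, and that $\mathbf T$ has the RDDP of order $n+s$. Then, for every $s$-sparse $\bar x$,*
$$\|\tilde x^n-\bar x\|\le C\Big(\big\|\mathbf T(\bar x)_{|\mathcal S^n\cup\operatorname{supp}\bar x}\big\|+\frac{\sqrt s\,\eta}\beta\Big).$$

*Proof.* Let $x^k$ be the exact zero on $\mathcal S^k$, and use the notation of Proposition 4. Put $\omega=2\eta/(1-\alpha)$. By Proposition 2 and (2), we have $\|\tilde x^k-x^k\|\le\omega/2$, and the values of $\mathbf T$ at these two points differ on $\mathcal R$ by at most $\omega$. The selected coordinate of $r^k$ therefore has magnitude at least $\beta\|r^k\|_\infty-2\omega$.

Suppose that $\sigma_n$ exceeds both $4\kappa\delta$ and $8\kappa\sqrt{2s}\,\omega/((1-\alpha)\beta)$. The proof of Proposition 4 uses the selection rule only in (10), at steps where (9) holds with $j\le2s$. At those steps $\|r^k\|_\infty\ge4\omega/\beta$, so (10) holds with $\beta/2$. We reach the same contradiction. The resulting bound on $\sigma_n$ and (7) give the claim. □

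## 5. Discussion

### 5.1. The restricted diagonal deviation property

The original RDDP uses the sup-norm and compares $\mathbf T(x)-\mathbf T(y)$ with $\mathbf D_{xy}(x-y)$, for a diagonal operator $\mathbf D_{xy}$. A Euclidean version underlies the analysis of thresholding-type methods by Dupé & Anthoine (2020).

Suppose that (1) holds with $\mathbf D_{xy}(x-y)$ in place of $x-y$, and that the diagonal entries lie in $[1,D]$. Then $2\mathbf T/(1+D)$ satisfies Definition 1 with the constant $(D-1+2\alpha)/(D+1)<1$. Our upper bounds apply with this constant. We do not claim that the resulting exponent is sharp when $D>1$, and we do not treat unbounded or sign-changing diagonals.

### 5.2. Selecting in bulk

The superlinear cost can be avoided without discarding any index. We use the marking rule of Dörfler (1996), measured against the $s$ largest coordinates.

> **Algorithm 2** Bulk non-linear OMP
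>
> Run Algorithm 1 until it stops, with line 2 replaced as follows. Add to $\mathcal S^k$ a set $\mathcal B$ of smallest cardinality such that
> $$\|\mathbf T(x^k)_{|\mathcal B}\|\ge\frac1{2\kappa}\max_{|\mathcal W|\le s}\|\mathbf T(x^k)_{|\mathcal W}\| .$$

The bound on $|\mathcal B|$ below follows an idea from adaptive wavelet methods (Gantumur et al., 2007).

**Theorem 12.** *There is an integer $P$, depending only on $\alpha$, with the following property. If $\mathbf T$ has the RDDP of order $(4P+2)s$ and an $s$-sparse zero $\hat x$, then Algorithm 2 returns $\hat x$ after selecting at most $4Ps$ indices.*

*Proof.* Let $\mathcal O=\operatorname{supp}\hat x$, and let $n$ be the first time at which $\mathcal O\subseteq\mathcal S^n$ or $|\mathcal S^n|>4Ps$. By Proposition 2 the algorithm cannot stop earlier. Each step adds at most $s$ indices, so the RDDP applies to all the sets used below. We keep the notation of Proposition 4, with $\delta=0$.

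For $k<n$, the RDDP on $\mathcal S^k\cup\mathcal O$ gives $\|\mathbf T(x^k)_{|\mathcal O}\|\ge(1-\alpha)\sigma_k$. Thus
$$2\|x^{k+1}-x^k\|\ge\|\mathbf T(x^k)_{|\mathcal B}\|\ge\frac{(1-\alpha)\sigma_k}{2\kappa}.$$
By Lemma 3 and (7), we can choose $P$, depending only on $\alpha$, so that $\sigma_{k+P}\le\sigma_k/M$ whenever $k+P\le n$.

Now repeat Step 2 of Proposition 4, but end window $i$ as soon as (11) holds. This takes at most $P$ steps, and $\sigma_k>4\kappa\tau_i$ at each of them. Derive the first inequality of (9) on $\mathcal S^k\cup\mathcal O\cup\mathcal W$, where $\mathcal W$ is a maximizing set in the selection rule. It shows that some set of at most $2^i$ indices satisfies the rule. Hence $|\mathcal B|\le2^i$.

A phase therefore adds at most $4P\cdot2^{p-1}$ indices. This is at most $4Pd$ if the phase is completed, and at most $4Pm$ if it is interrupted at time $n$. Summing over the phases gives $|\mathcal S^n|\le4Ps$. So $\mathcal O\subseteq\mathcal S^n$, and $x^n=\hat x$ by Proposition 2. □

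### 5.3. Links with (Zhang, 2011) and with quasi-orthogonality

When $\mathbf T=\nabla f$, each squared increment is bounded by a constant times the decrease of $f$. Lemma 3 then holds with exponent $2$, and Proposition 4 takes the form of Zhang's theorem. Theorem 5 (C2) shows that the gradient structure cannot be removed from that theorem, however small the deviation constant.

Bounds on the increments of nested solutions are called *quasi-orthogonality* in the theory of adaptive finite elements. Feischl (2022) treated stable linear problems; see also Gantumur (2026). The closest result to Lemma 3 is due to Feischl & Niederkofler (2026). For strongly monotone Lipschitz operators, they bound the sum of $N$ squared increments by $CN^{1-\delta}$ times the squared initial error, for some $\delta>0$. Used in place of Lemma 3, such an estimate would give a polynomial bound for OMP.

By Hölder's inequality, Lemma 3 gives the value $\delta=2/q=(2/\pi)\arcsin(\mu/L)$. This value is optimal: in Lemma 6 with $\rho=0$ there are $n$ increments of norm at least $b/2$, while $\|\hat x\|^2\le n^{2/q}/\nu$. The stronger $\ell_q$ form of Lemma 3 is what yields the exact criterion of Corollary 10.

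## 6. Conclusion

For operators without an energy, the number $q=\pi/\arccos\alpha$ plays the role that $2$ plays in the classical theory of OMP. It determines the number of steps, the sensitivity to noise and the admissible weakness sequences. In each case linear systems already attain the worst case of the non-linear class. The exact exponents for variable diagonals, and for deviations measured in other $\ell_p$ norms, are not determined here.
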